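# Functional varying-coefficient model under heteroskedasticity and within-cluster dependence of unknown form: the exact price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional varying-coefficient model for $n$ curves that form independent clusters of size $b$ and have a separable covariance. Each cluster has its own unrestricted $b\times b$ covariance matrix, so $b=1$ is arbitrary heteroskedasticity. The spatial covariance, of rank $d$ on the grid, is also unrestricted. Let $q=\min(d,n-p)$, where $p$ is the number of covariates, and assume that the leverages of the generalized least squares oracle are smaller than $q/n$ by a power of $\log n$. We construct a multi-step procedure that uses no model for the variances. For symmetric errors satisfying a log-Sobolev inequality, its first step matches the oracle to first order once $q/b$ exceeds a power of $\log n$. No estimator matches the oracle's mean square error uniformly unless $q/b\to\infty$. For Gaussian errors, when $q^2/(nb)$ exceeds a power of $\log n$, the minimax ratio of integrated mean square error to that of the oracle is
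$$1+\{1+o(1)\}\frac{3(b+1)}{n\{1-(1-d/n)_+^3\}},$$
and our final estimator attains it. When $d\ge n$, the price is therefore $3(b+1)$ curves, or six curves for heteroskedasticity alone.

## 1 Introduction

Imaging studies often relate a curve, such as a diffusion profile, to a vector of covariates through the varying-coefficient model
$$Y_i(s)=X_i^T\beta(s)+U_i(s),\qquad i=1,\dots,n. \tag{1.1}$$
Guha Niyogi, Zhong and Zhou (2022) asked how to estimate $\beta$ efficiently when the covariance of $U_i$ is $\sigma^2(X_i)\Sigma(s,s')$ and both factors are unknown. They regress log integrated squared residuals on the covariates, and use $X_i/\hat\sigma^2(X_i)$ as an instrument in a local-linear generalized method of moments estimator. As in Carroll (1982) and Robinson (1987), this requires the variance to be a learnable function of the covariates.

We ask whether a variance model is needed at all, and how much must be lost without one. We let every curve have its own variance. We also allow unrestricted correlations within clusters, such as families, imaging sites or repeated visits.

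The loss from estimating weights is known in several settings. With a parametric covariance the relative loss has order $1/n$ (Rothenberg, 1984), and with kernel-estimated variances it has larger order (Linton, 1996). One free variance per unit gives the problem of Bartlett (1936) and Neyman and Scott (1948), in which each unit supplies independent replicates. Chierichetti et al. (2014) and Compton and Valiant (2024) nearly match the oracle rate for spherical Gaussian vectors. Han, Shetty and Shkrob (2026) and Compton and Schramm (2026) treat scalar responses.

The values of a curve, however, are not independent replicates, and their covariance is unknown. Hornstein et al. (2019) estimate a mean from one data matrix by assuming sparse inverse covariances. Without such structure, Hoff (2016) proved that every statistic invariant to the mean and to all nonsingular transformations of the columns is constant once $d\ge n-p$.

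We use invariance only under triangular transformations, as James and Stein (1961) did in covariance estimation. The nested spaces spanned by successive columns of the data then remain informative. For estimating $\beta$, they turn out to be worth
$$d_*=\int_0^{\min(d,n)}(1-t/n)^2\,dt=\frac n3\{1-(1-d/n)_+^3\} \tag{1.2}$$
independent replicates. For Gaussian errors, under leverage and rank conditions, we prove that the minimax relative loss is asymptotically $(b+1)/d_*$. The upper bound restricts neither the spread of the variances nor the decay of the spatial eigenvalues. The lower bound covers all estimators.

Our first step is a block version of the scaling of Tyler (1987) and Forster (2002). Its local analysis uses the gradient-flow argument of Kwok, Lau and Ramachandran (2021). Franks and Moitra (2020) and Lau and Ramachandran (2025) applied such scaling arguments to Tyler's estimator, and Romanov, Kur and Nadler (2023) proved concentration of its weights.

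Section 2 describes the model and a mean-zero function. Section 3 gives the procedure, Section 4 the results and Section 5 a discussion. All proofs are in Appendix A.

## 2 Varying-coefficient functional model and moment conditions

### 2.1 Model

The curves are observed at $s_1,\dots,s_r$ and form known clusters of size $b$. In matrix form,
$$Y=XB+\Psi^{1/2}Z\Gamma. \tag{2.1}$$
Here $X$ is a fixed $n\times p$ design of rank $p$, and $B=(\beta(s_1),\dots,\beta(s_r))$. The $n\times d$ matrix $Z$ has independent centered rows with identity covariance. The matrix $\Gamma$ is $d\times r$ of rank $d$, so the spatial covariance is $\Sigma=\Gamma^T\Gamma$. The matrix $\Psi$ is positive definite and block diagonal, with one block per cluster. All of $B,\Psi,\Sigma$ and $d$ are unknown. The covariance structure of Guha Niyogi, Zhong and Zhou (2022) is the case $b=1$, $\Psi_{ii}=\sigma^2(X_i)$.

The oracle is $B^*=(X^T\Psi^{-1}X)^{-1}X^T\Psi^{-1}Y$. For $a\in\mathbb R^p\setminus\{0\}$, the relative integrated mean square error of an estimator $\bar B$ is
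$$\mathcal R_a(\bar B)=\frac{E|a^T(\bar B-B)|^2}{E|a^T(B^*-B)|^2}.$$
In a replicated design the oracle's risk is proportional to $1/n$. A ratio $1+k/n$ with $k=o(n)$ therefore amounts to losing $k$ curves, which is the deficiency of Hodges and Lehmann (1970).

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. The map $\mathcal D$ keeps the diagonal cluster blocks of an $n\times n$ matrix and sets the other entries to zero. Let $\mathbb B$ be the space of symmetric block-diagonal matrices. For invertible block-diagonal $A$, let $H(A)$ be the orthogonal projection onto the column space of $AX$. The largest oracle leverage is
$$h(\Psi)=\|\mathcal DH(\Psi^{-1/2})\|.$$

### 2.2 Mean-zero function

Go through the columns of $Y$ in a fixed order, discarding each one that lies in the span of $X$ and the earlier columns. If $Z$ has a density, exactly $q=\min(d,n-p)$ columns remain almost surely. Put
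$$m=\lceil q/\log^3n\rceil,\qquad K=\lfloor q/m\rfloor-1,\qquad N=n-p-m.$$
For $0\le j\le K$, let $V_j$ be the span of $X$ and the first $(j+1)m$ retained columns. Let $P_j(A)$ be the orthogonal projection onto $AV_j$, and define
$$\Pi(A)=\sum_{j=1}^K\{N-(2j-1)m\}\{P_j(A)-P_{j-1}(A)\}-Km\{I-P_K(A)\}. \tag{2.2}$$
This matrix has trace zero. For Gaussian errors, rotation invariance gives the moment condition $E\,\Pi(\Psi^{-1/2})=0$, whatever $B$ and $\Sigma$ may be. We also need the constant
$$\nu=\frac{\|\Pi(A)\|_F^2}{(N-1)(N+2)}=\frac{N^3-Km^3-(N-Km)^3}{3(N-1)(N+2)}. \tag{2.3}$$

## 3 Multi-step estimation procedure

The procedure has three steps.

- **Step-I.** Choose weights that equalize the leverages of $V_0$.
- **Step-II.** Adjust these weights for the design, and estimate their remaining error from (2.2).
- **Step-III.** Correct the weighted least squares estimate for that error.

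### 3.1 Step-I: Initial estimates

Let the columns of $G$ be a basis of $V_0$. For $0\le\theta\le1$, put $\kappa_\theta=(m+p-\theta p)/n$. For block-diagonal $A$ and $W=A^TA$, define
$$\Phi_\theta(W)=\log\det(G^TWG)-\theta\log\det(X^TWX)-\kappa_\theta\log\det W,$$
$$R_\theta(A)=\mathcal D\{P_0(A)-\theta H(A)\}-\kappa_\theta I.$$
The critical points of $\Phi_\theta$ are the solutions of $R_\theta(A)=0$. We identify weight matrices that differ by a scalar factor.

The function $\Phi_0$ is convex along the geodesics $t\mapsto A^Te^{tx}A$, $x\in\mathbb B$. Let $\breve W$ be its minimizer, and set
$$\breve B=(X^T\breve WX)^{-1}X^T\breve WY.$$
Under the conditions below, the minimizer exists and is unique almost surely for large $n$ (Lemma 4).

### 3.2 Step-II: Intermediate steps

**Step-II.A: Adjustment for the design.** Let $\tau=m/(n-p)$. If $\Phi_{1-\tau}$ has exactly one critical point $W$ with $\operatorname{cond}(\breve W^{-1/2}W\breve W^{-1/2})\le2$, call it $\tilde W$. Otherwise set $\tilde W=\breve W$. Put $\tilde A=\tilde W^{1/2}$ and $\tilde M=I-P_0(\tilde A)$.

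**Step-II.B: Estimation of the remaining error.** Let $\hat T\in\mathbb B$ solve the linear equation
$$\nu\,\mathcal D(\tilde M\hat T\tilde M)=\mathcal D\Pi(\tilde A). \tag{3.1}$$
Section A.3 shows that this equation has a unique solution for large $n$.

### 3.3 Step-III: Final estimates

The final estimator is
$$\hat B=(X^T\tilde WX)^{-1}X^T\tilde A^T\big[I-\hat T\{I-H(\tilde A)\}\big]\tilde AY. \tag{3.2}$$

## 4 Asymptotic results

Every quantity except the constant $C_1$ below may depend on $n$. All $o(1)$ terms are uniform over the designs, parameters and error laws that satisfy the stated conditions.

**(C1)** Each row of $Z$ has a density symmetric about zero and satisfies the log-Sobolev inequality $\operatorname{Ent}(\varphi^2)\le2C_1E|\nabla\varphi|^2$.

**(C2)** $b\log^8n\le q$ and $h(\Psi)\log^5n\le q/n$.

**(C3)** $Z$ is Gaussian and $nb\log^{16}n\le q^2$.

**Remark 1.** Condition (C1) allows, for example, independent Gaussian or uniform principal component scores. When $d\asymp n$, the second part of (C2) is, up to logarithms, the usual requirement that no cluster dominate the oracle fit. For a common mean with $\Psi=I$, we have $h(\Psi)=b/n$. No bound is imposed on $\operatorname{cond}(\Psi)$ or on the nonzero eigenvalues of $\Sigma$.

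The first theorem shows that the initial estimator already matches the oracle to first order.

**Theorem 1.** *Under (C1) and (C2), there is an event $\mathcal G$ with $\Pr(\mathcal G)\to1$ such that, uniformly in $a\in\mathbb R^p$ and $f\in\mathbb R^r$,*
$$E\big[1_{\mathcal G}\{a^T(\breve B-B^*)f\}^2\big]\le o(1)\operatorname{Var}(a^TB^*f).$$
*If $Z$ is Gaussian, the indicator can be removed, and hence $\mathcal R_a(\breve B)\to1$.*

The next two theorems determine the second-order term.

**Theorem 2.** *Under (C2) and (C3), for large $n$ the estimator $\hat B$ is unbiased and*
$$\operatorname{Cov}(\operatorname{vec}\hat B)\preceq\Big[1+\{1+o(1)\}\frac{b+1}{d_*}\Big]\operatorname{Cov}(\operatorname{vec}B^*).$$

**Theorem 3.** *Let $Z$ be Gaussian, $n-p\ge3$, $1\le d\le r$ and $a\ne0$. Fix $\Psi_0$ with $h(\Psi_0)\le1/2$, and let $\mathcal N$ be the set of block-diagonal $\Psi$ with $\|\Psi_0^{1/2}\Psi^{-1}\Psi_0^{1/2}-I\|\le1/4$. There is an absolute constant $C$ such that every estimator $\bar B$ satisfies*
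$$\sup_{\Psi\in\mathcal N,\ B,\ \operatorname{rank}\Sigma=d}\mathcal R_a(\bar B)\ge1+\frac{\{1-2h(\Psi_0)\}^2(b+1)}{d_*+Cb}.$$

Since $d_*\asymp\min(d,n)$, uniform oracle efficiency with small leverages requires $q/b\to\infty$. The rank condition in Theorem 1 is therefore sharp up to logarithms. Moreover, $h(\Psi)\le2h(\Psi_0)$ on $\mathcal N$ by (A.3) below. Combining Theorems 2 and 3 gives the main result.

**Corollary 1.** *Assume (C3). Let $\eta\le q/(n\log^5n)$, and suppose that $h(\Psi_0)\le\eta/2$ for some $\Psi_0$. Then, for every $a\ne0$,*
$$\inf_{\bar B}\ \sup_{h(\Psi)\le\eta,\ B,\ \operatorname{rank}\Sigma=d}\mathcal R_a(\bar B)=1+\{1+o(1)\}\frac{3(b+1)}{n\{1-(1-d/n)_+^3\}}.$$
*The estimator $\hat B$ attains this value for all $a$ simultaneously.*

**Remark 2.** The minimax deficiency decreases with $d$ until $d=n$, and then stays at $3(b+1)$ curves. For $b=1$ and $d\ge n$, not knowing the $n$ variances and the whole spatial covariance costs six curves. This is the same order as the cost of a correctly specified parametric variance model for a scalar response. For large clusters the cost is three clusters.

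**Remark 3.** The covariance order in Theorem 2 is preserved by linear maps. A local-linear smoother with a nonrandom bandwidth, applied to $\hat B$, thus has the bias of the smoothed oracle and a variance within the same factor.

## 5 Discussion

Under separability and small leverages, curves of high rank carry enough information to determine their own weights. Curves of bounded rank do not, by Theorem 3, and uniform oracle efficiency then requires some restriction on the variances, such as a variance model.

The exact constant is proved only under (C3). We do not determine it for non-Gaussian errors, or for $b\ll q\lesssim\sqrt{nb}$, where we have Theorems 1 and 3 but no matching second-order upper bound. The powers of $\log n$ and the choice of $m$ serve the proofs and have not been optimized. We report no numerical study and make no claim about small samples.

## Appendix A: Technical details

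Write $\ell=\log n$, $\kappa=\kappa_0$ and $h=h(\Psi)$. Constants $c,C>0$ depend at most on $C_1$. A subscript $g$ selects cluster $g$.

In Sections A.1–A.3, $n$ is large and (C2) holds. Then
$$b\le m/\ell^5,\qquad p\le nh\le m/\ell^2,\qquad m\le2n/\ell^3,\qquad \nu=d_*+O(m)\sim d_*\asymp q. \tag{A.1}$$

The estimators are unchanged if $X$ and $Y$ are multiplied on the left by the same invertible block-diagonal matrix. They are also unchanged if $\tilde A$ is multiplied on the left by a scalar or a block-diagonal orthogonal matrix. After a change of basis for the coefficients, we may therefore assume $\Psi=I$ and $X^TX=I$.

Rotating the rows of $Z$, we may also take $\Gamma$ in row echelon form. Then $V_j$ is spanned by $X$ and the columns $z_1,\dots,z_{(j+1)m}$ of $Z$. Let $Z_0=(z_1,\dots,z_m)$. An omitted argument $A$ means $A=I$.

If $\dot A=xA/2$ with $x\in\mathbb B$, the projection $P$ onto $AV$ has derivative $(xP+Px)/2-PxP$. Put
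$$\mathcal L_Px=\mathcal D\{(xP+Px)/2-PxP\},\qquad\text{so that}\qquad\langle x,\mathcal L_Px\rangle=\|(I-P)xP\|_F^2. \tag{A.2}$$
The operator $\mathcal L_P$ is self-adjoint on $\mathbb B$. The geodesic Hessian of $\Phi_\theta$ is $\mathcal L_{P_0(A)}-\theta\mathcal L_{H(A)}$. Also $P(A)\preceq\|A^{-1}\|^2APA^T$, and the columns of $P$ belonging to one cluster form a matrix of norm at most $\|\mathcal DP\|^{1/2}$. Hence
$$\|\mathcal DP(A)\|\le\operatorname{cond}(A)^2\|\mathcal DP\|,\qquad\|\mathcal D(PSP)\|\le\|S\|\,\|\mathcal DP\|. \tag{A.3}$$

We use the following standard facts (Ledoux, 2001; Meckes, 2019). Under (C1), $\operatorname{Var}\varphi(Z)\le C_1E|\nabla\varphi|^2$. A 1-Lipschitz function of $Z$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. The uniform laws on $S^{N-1}$ and $SO(N)$ satisfy the Poincaré inequality with constant $C/N$.

### A.1 Some useful lemmas

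**Lemma 1.** *Let $M$ be a projection of rank $N\ge2$. For symmetric $x$, put $x_M=MxM-N^{-1}\operatorname{tr}(xM)M$. Let $\Pi$ be a uniformly rotated traceless symmetric operator on the range of $M$, and let $F$ be a uniformly random projection of rank $k$ in that range. Then $E\langle x,\Pi\rangle=0$ and*
$$E\langle x,\Pi\rangle^2=\frac{2\|\Pi\|_F^2\|x_M\|_F^2}{(N-1)(N+2)},\qquad E\|(M-F)xF\|_F^2=\frac{k(N-k)\|x_M\|_F^2}{(N-1)(N+2)}.$$
*If $k\ge b+\ell$, then $E\|(N/k)\mathcal DF-\mathcal DM\|^4\le C(b+\ell)^2/k^2$. If $k=1$, then $E\|\mathcal DF\|^2\le C(b+\ell)^2/N^2$.*

*Proof.* The traceless symmetric matrices form an irreducible representation of $O(N)$ of dimension $(N-1)(N+2)/2$. This gives the moments of $\langle x,\Pi\rangle$. The formula for $F$ follows by applying them to $(o_io_j^T+o_jo_i^T)/2$, where $(o_i)$ is a uniformly random orthonormal basis, and summing over $i\le k<j$.

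For a unit vector $u$, the beta tail bound (Dasgupta and Gupta, 2003) gives
$$\Pr\{|(N/k)u^TFu-u^TMu|>t\}\le2e^{-ck\min(t,t^2)}.$$
Take a union bound over $1/4$-nets of the unit spheres of the clusters, with at most $n9^b$ points in all, and integrate. ∎

Let $\delta=\ell^{-5/4}$. For $\lambda\in\{1,2\}$, let $\mathcal G_\lambda$ be the event on which
$$\|Z_0^TZ_0/n-I\|\le\lambda\delta,\qquad\|\mathcal D(Z_0Z_0^T)/m-I\|\le\lambda\delta,\qquad\|HZ_0\|\le\lambda\delta\sqrt n,$$
$$\|\mathcal D(Z_0yZ_0^T)\|_F\le(\lambda/10)\sqrt{nm}\,\|y\|_F\quad\text{for all traceless }y\in\mathbb R^{m\times m}.$$
Let $\mathcal E$ be the event, determined by $V_0$, on which
$$\|(n/m)\mathcal DP_0-I\|\le\ell^{-6/5},\qquad\|(I-P_0)yP_0\|_F^2\ge\frac m{2n}\|y\|_F^2 \tag{A.4}$$
for every traceless block-diagonal $y$, symmetric or not.

**Lemma 2.** *Under (C1), $\Pr(\mathcal G_1^c)\le e^{-c\ell^{5/2}}$ and $\mathcal G_2\subset\mathcal E$.*

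*Proof.* For unit vectors $u,u'$, the functions $|Z_0u|$, $|Z_{0,g}^Tu|$ and $u'^TX^TZ_0u$ are 1-Lipschitz. The first two have second moments $n$ and $m$, and the third has mean zero. By concentration and nets, the first three conditions fail with probability at most
$$Ce^{Cm-c\delta^2n}+Cne^{Cb-c\delta^2m}.$$

For the fourth condition, consider the independent quadratic forms $\|Z_{0,g}yZ_{0,g}^T\|_F^2$ on traceless $y$. Set a form to zero if $\|Z_{0,g}\|^2>2m$, which changes nothing when the second condition holds. Each form then has norm at most $L=4m^2$. Its mean is at most $Cb^2\|y\|_F^2$, by independence for the off-diagonal entries and the Poincaré inequality for the diagonal entries. The mean of the sum thus has norm $\mu\le Cnb$.

The matrix Chernoff inequality (Tropp, 2012) bounds the probability that the sum has norm above $t\ge e\mu$ by $m^2(e\mu/t)^{t/L}$. At $t=nm/100$ this is at most $m^2e^{-n/(400m)}$. The first claim now follows from (A.1).

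On $\mathcal G_2$, put $Z'=(I-H)Z_0$. Then $Z'^TZ'=n\{I+O(\delta)\}$ and $P_0=H+Z'(Z'^TZ')^{-1}Z'^T$. Each cluster block of $HZ_0$ has norm at most $\sqrt h\|HZ_0\|\le\delta\sqrt m$. Hence $\mathcal DP_0=(m/n)\{I+O(\delta)\}$.

Now let $y$ be traceless and block diagonal, with $\|y\|_F=1$. Then $\|yP_0\|_F^2=\{1+o(1)\}m/n$, and both $\|yH\|_F$ and $\|Hy\|_F$ are at most $\sqrt h$. By duality, the traceless part of $Z_0^TyZ_0$ has Frobenius norm at most $\sqrt{nm}/5$. Its scalar part has Frobenius norm
$$|\langle y,\mathcal D(Z_0Z_0^T)-mI\rangle|/\sqrt m\le2\delta\sqrt{nm}.$$
Therefore
$$\|P_0yP_0\|_F\le C\sqrt h+\{1+o(1)\}\|Z_0^TyZ_0\|_F/n\le\{1/5+o(1)\}\sqrt{m/n}.$$
Subtracting its square from $\|yP_0\|_F^2$ proves (A.4). ∎

**Lemma 3.** *On $\mathcal E$, for $0\le\theta\le1$, the Hessian of $\Phi_\theta$ is at least $m/(64n)$ on traceless directions wherever $\operatorname{cond}(W)\le4$. This region contains exactly one critical point $W_\theta$. After rescaling,*
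$$\|\log W_\theta\|\le C\ell\,(n/m)\|R_\theta(I)\|\le C\ell^{-1/5}.$$

*Proof.* Let $\operatorname{cond}(A)\le2$, let $P=P_0(A)$, and let $x\in\mathbb B$ be traceless. For $y=A^{-1}xA$,
$$(I-P_0)yP_0=(I-P_0)A^{-1}\{(I-P)xP\}AP_0,\qquad\|y\|_F\ge\|x\|_F/2.$$
So (A.4) gives $\langle x,\mathcal L_Px\rangle\ge m\|x\|_F^2/(32n)$. By (A.3), $\langle x,\mathcal L_{H(A)}x\rangle\le4h\|x\|_F^2$. This proves the Hessian bound. The region is geodesically convex, by monotonicity of the matrix geometric mean, so it contains at most one critical point.

Run the flow $\dot A=-RA/2$ from $A=I$, where $R=R_\theta(A)$. Then $\operatorname{tr}R=0$ and $\dot R=-(\mathcal L_P-\theta\mathcal L_{H(A)})R$. Let $u$ be a unit eigenvector of $R$ for its largest eigenvalue, supported in one cluster. Then
$$u^T(\mathcal L_PR)u=(Pu)^T\{\lambda_{\max}(R)I-R\}Pu\ge0.$$
The opposite inequality holds at the smallest eigenvalue. Also $\|\mathcal L_{H(A)}R\|\le8h\|R\|$ by (A.3). These facts control the operator norm of $R$, and the Hessian bound controls its Frobenius norm. As long as $\operatorname{cond}(A)\le2$, we obtain
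$$\|R(t)\|\le\|R_\theta(I)\|\min\{e^{8ht},\ \sqrt n\,e^{-tm/(64n)}\}.$$
Splitting the integral at $t=64n\ell/m$ gives $\int\|R(t)\|dt\le C\ell(n/m)\|R_\theta(I)\|$. This is at most $C\ell^{-1/5}$ by (A.1) and (A.4). The same integral bounds $\|\log(A^TA)\|$, so the flow stays in the region and converges to a critical point. ∎

The next lemma controls the weights outside $\mathcal E$. It is the reason that no bound on $\operatorname{cond}(\Psi)$ is needed.

**Lemma 4.** *If $Z$ has a density, $\Phi_0$ has a unique minimizer almost surely. If $Z$ is Gaussian, $E\operatorname{cond}(\breve W)^2\le e^{C\ell^2}$.*

*Proof.* By absolute continuity it suffices to treat Gaussian $Z$. Call $S\subset\mathbb R^n$ a block subspace if its projection $E_S$ is block diagonal. Let $\Lambda\ge n$ be the least integer such that, for every block subspace $S$ of dimension $1\le s\le n/2$:

(i) $|E_Sv|\ge|v|/\Lambda$ on a subspace of $V_0$ of dimension greater than $3\kappa s/2$;

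(ii) $|(I-E_S)v|\ge|v|/\Lambda$ on a subspace of $V_0$ of codimension at most $\kappa s/2$.

We claim that
$$\Pr(\Lambda>t^4)\le5t^{-m/40}\quad\text{for integers }t\ge n^4. \tag{A.5}$$

Suppose that the $(k+1)$th singular value of a $u\times m$ standard Gaussian matrix is at most $1/t$, where $k<\min(u,m)$. The matrix then has norm at most $1/t$ on a subspace of dimension $m-k$. By choosing a maximal minor, we find a basis of that subspace which contains an identity submatrix and has entries bounded by one. Hence $m-k$ columns lie within $\sqrt m/t$ of the span of the other $k$. This event has probability at most
$$\binom mk(\sqrt m/t)^{(u-k)(m-k)}\le t^{-(u-k)(m-k)/2}.$$

Fix $S$, and let $E'$ project onto $(S+\operatorname{span}X)^\perp$. Apply the last bound to $E_SZ_0$ with $k=\lfloor3\kappa s/2\rfloor$, and to $E'Z_0$ with $k=m-\lfloor\kappa s/4\rfloor-1$. In both cases $(u-k)(m-k)\ge sm/16$. Outside an event of probability $2t^{-sm/32}$, both singular values therefore exceed $1/t$.

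Suppose also that $\|Z_0\|\le t$. Then (i) holds with constant $t^2$. For (ii), note that at most $2hs$ eigenvalues of $X^TE_SX$ exceed $1/2$, because their sum is at most $hs$. Consider $v=X\zeta+Z_0\zeta'$. On a subspace of codimension at most $2hs+\kappa s/4\le\kappa s/2$, we have
$$|\zeta'|\le t|(I-E_S)v|,\qquad|\zeta|\le\sqrt2(1+t^2)|(I-E_S)v|.$$
Thus (ii) holds with constant $3t^2$.

The block subspaces of dimension $s$ have a $t^{-5}$-net of size at most $t^{6sb}$, since each has an orthonormal basis of vectors supported in single clusters. Passing from the net to all $S$ raises the constants to at most $t^4$. Since $b=o(m)$ and $\Pr(\|Z_0\|>t)\le t^{-m}$, summing over $s$ proves (A.5).

In particular, almost surely $\dim(E_SV_0)>\kappa\dim S$ for every nonzero proper block subspace. Let $x\in\mathbb B$ be nonzero and traceless, and let $S_\lambda$ be its spectral subspace for $[\lambda,\infty)$. The Cauchy–Binet formula in an eigenbasis of $x$ gives
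$$\lim_{t\to\infty}\Phi_0(e^{tx})/t=\int\{\dim(E_{S_\lambda}V_0)-\kappa\dim S_\lambda\}\,d\lambda>0.$$
By convexity and compactness of the set of directions, $\Phi_0$ is coercive on $\{\det W=1\}$, so it has a minimizer. Two minimizers would make this analytic function constant along a whole geodesic, contradicting coercivity.

Normalize $\|\breve W\|=1$, and let $S_j$ be its spectral subspace for $[\Lambda^{-4j},1]$. For $P=P_0(\breve W^{1/2})$, the equation $\mathcal DP=\kappa I$ gives $\operatorname{tr}(PE_{S_j})=\kappa\dim S_j$. If $|E_{S_j}v|\ge|v|/\Lambda$, at most a fraction $\Lambda^{-2}$ of $|\breve W^{1/2}v|^2$ lies outside $S_{j+1}$. Summing over orthonormal bases gives two consequences.

- If $S_j$ has dimension $s\le n/2$, then (i) gives $\dim S_{j+1}\ge(3s/2)(1-\Lambda^{-2})\ge4s/3$.
- If $S_j$ has codimension $1\le s\le n/2$, then (ii), applied to $S_j^\perp$, gives $\operatorname{codim}S_{j+1}\le s/2+n\Lambda^{-2}\le3s/4$.

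Hence $S_j=\mathbb R^n$ for some $j\le C\ell$, and $\operatorname{cond}(\breve W)\le\Lambda^{C\ell}$. Since $m\ge\ell^5$, the moment bound follows from (A.5). ∎

### A.2 Proof of Theorem 1

Take $\mathcal G=\mathcal G_1$. By scaling, we may assume that $\alpha=Xa$ and $\Gamma f$ are unit vectors. Then $\operatorname{Var}(a^TB^*f)=1$. With $z=Z\Gamma f$ and $\breve H=X(X^T\breve WX)^{-1}X^T\breve W$, the error to be bounded is
$$\Delta=\alpha^T(\breve H-H)z.$$

Let $\chi=\{1-\operatorname{dist}_F(Z,\mathcal G_1)\}_+$. By (A.1), its support lies in the interior of $\mathcal G_2$. There Lemma 3 gives $\breve W=I+o(1)$, and the implicit function theorem shows that $\breve W$ is smooth in $Z_0$.

Put $A=\breve W^{1/2}$ and $P=P_0(A)$. With $A$ held fixed, a perturbation $dZ_0$ changes $P$ by $(I-P)A\,dZ_0\,L$ plus its transpose. Here $L=LP$ consists of the last $m$ rows of the pseudoinverse of $A[X,Z_0]$, and $\|L\|\le C/\sqrt n$. Since $\mathcal DP=\kappa I$, the change in $\mathcal DP$ has Frobenius norm at most $C\sqrt{\kappa/n}\,\|dZ_0\|_F$. By the Hessian bound, the compensating change of the weights is $d\breve W=AxA$ with
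$$\|x\|_F\le C\|dZ_0\|_F/\sqrt m.$$

This changes $\Delta$ by $\alpha^TX(X^T\breve WX)^{-1}X^TAxA(I-\breve H)z$. Since $x$ is block diagonal and $\breve H=H\breve H$, the change is at most $C\|x\|_F(\max_g|z_g|+\sqrt h|z|)$. Including the direct dependence on $z$, we get
$$|\nabla\Delta|^2\le o(1)+C\big(\max_g|z_g|^2+h|z|^2\big)/m\quad\text{on the support of }\chi.$$

The function $\chi\Delta$ is odd in $Z$, so it has mean zero. Moreover $|\Delta|\le|z|$ on the support of $\chi$, and $|\nabla\chi|\le1_{\mathcal G_1^c}$ almost everywhere. The Poincaré inequality and Lemma 2 give
$$E(\chi\Delta)^2\le o(1)+C(b+\ell+nh)/m+Cn\Pr(\mathcal G_1^c)^{1/2}=o(1).$$

For Gaussian errors, use $\Delta^2\le4\operatorname{cond}(\breve W)|z|^2$ on $\mathcal G_1^c$. By Hölder's inequality and Lemmas 2 and 4, this event contributes at most $Cne^{C\ell^2-c\ell^{5/2}}=o(1)$. ∎

### A.3 Proof of Theorem 2

Again let $\alpha=Xa$ be a unit vector. From (3.2), $a^T(\hat B-B^*)=w^TZ\Gamma$, where
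$$w=\tilde A^T\big[I-\{I-H(\tilde A)\}\hat T\big]H(\tilde A)\tilde A^{-T}\alpha-\alpha. \tag{A.6}$$
The vector $w$ satisfies $X^Tw=0$ and depends only on $\mathcal F=(V_0,\dots,V_K)$. We shall show that, uniformly in $k$ and $\alpha$,
$$E(w^Tz_k)^2\le\{1+o(1)\}(b+1)/\nu. \tag{A.7}$$

This implies the theorem. Changing the sign of one column $z_k$ leaves $\mathcal F$ unchanged, so the contributions of different columns to $\hat B-B^*$ are centered and uncorrelated. The same is true for $B^*-B$. Applying (A.7) column by column, every linear functional of $\hat B-B^*$ has variance at most $\{1+o(1)\}(b+1)/\nu$ times that of the same functional of $B^*$. Finally, $\hat B-B^*$ is a function of $(I-H)Z$ and is therefore independent of $B^*$.

*Conditional covariance of the columns.* Put $P_{-1}=H$ and $Q_j=P_j-P_{j-1}$. For $jm<k\le(j+1)m$ and $0\le j\le K$,
$$E(z_kz_k^T\mid\mathcal F)=P_{j-1}+\frac{n-p-jm}{m}\,Q_j\preceq\frac nmI. \tag{A.8}$$
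Indeed, given the earlier spaces, $P_{j-1}z_k$ is independent of the remaining component and of the later spaces. By rotation invariance, that remaining component is conditionally isotropic in the range of $Q_j$, with mean squared length $n-p-jm$. For $k>(K+1)m$, the conditional covariance is $I$.

*The linear equation.* For a random block-diagonal matrix $x$, define
$$\|x\|_*^2=\sup_{|u|=1}E(|xu|^2\mid V_0).$$
The supremum may be restricted to vectors supported in one cluster. Hence, for $V_0$-measurable matrices $S$ and $S'$,
$$\|\mathcal D(SxS')\|_*\le\|\mathcal D(SS^T)\|^{1/2}\|\mathcal D(S'^TS')\|^{1/2}\|x\|_*. \tag{A.9}$$
Let $M=I-P_0$ and $\mathcal Mx=\mathcal D(MxM)$. Then $\mathcal Mx-x=-\mathcal D(P_0x+MxP_0)$. So $\mathcal M-\mathrm{Id}$ has norm at most $2\|\mathcal DP_0\|^{1/2}$ for $\|\cdot\|_*$ and for the operator norm. By self-adjointness, the same bound holds for the Frobenius norm. On $\mathcal E$ this bound is $o(1)$.

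The same argument applies to $\tilde{\mathcal M}x=\mathcal D(\tilde Mx\tilde M)$. By Step-II.A and (A.3), $\|\mathcal DP_0(\tilde A)\|\le2\kappa$ almost surely. Thus (3.1) has a unique solution, and $\|\hat T\|\le Cn$.

*The exceptional event.* It follows that $|w|^2\le Cn^2\operatorname{cond}(\breve W)$. By (A.8) and Lemmas 2 and 4,
$$E\,1_{\mathcal E^c}(w^Tz_k)^2\le Cn^3e^{C\ell^2-c\ell^{5/2}}=o(1/n). \tag{A.10}$$

*Expansion of $\hat T$.* On $\mathcal E$, Lemma 3 shows that $\tilde W=W_{1-\tau}$. Write $\tilde A=e^{T/2}$ and $\varepsilon=\|T\|=o(1)$. Since $R_{1-\tau}(I)=\mathcal D\{Q_0-\tau(I-H)\}$, Lemmas 1 and 3 give
$$E\,1_{\mathcal E}\varepsilon^4\le C\ell^4(b+\ell)^2/m^2\le C\ell^6b^2/m^2. \tag{A.11}$$

Condition on $V_0$, on the event $\mathcal E$. Then $T$ is fixed. The projections $F_j=P_j-P_0$, of ranks $k_j=jm$, are jointly uniformly rotated in the range of $M$. Summation by parts in (2.2) gives
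$$\Pi(A)=\sum_{j=1}^Kc_j\{P_j(A)-(1-k_j/N)P_0(A)-(k_j/N)I\},$$
where $c_j=2m$ for $j<K$ and $c_K=N-(K-1)m$. We have $\sum c_j\le2N$. Since $\operatorname{tr}(\Pi F_j)=k_j(N-k_j)$, we also have $\sum c_jk_j(N-k_j)=\|\Pi\|_F^2$.

The second derivative of $P=P_j(e^{tT/2})$ in $t$ is a sum of a bounded number of terms $xPSPx'$, with $x,x'$ block diagonal and $\|x\|\|S\|\|x'\|\le C\varepsilon^2$. Lemma 1 gives $E(\|\mathcal DP_K\|^2\mid V_0)\le C(q/n)^2$. Taylor's formula and (A.3) therefore yield
$$\|\mathcal D\Pi(\tilde A)-\mathcal D\Pi-\mathcal JT\|_*\le Cq\varepsilon^2,\qquad\mathcal J=\sum_jc_j\{\mathcal L_{P_j}-(1-k_j/N)\mathcal L_{P_0}\}. \tag{A.12}$$

We next compute the mean of $\mathcal J$. By (A.2),
$$\langle x,\mathcal L_{P_j}x\rangle=\|(M-F_j)xP_0\|_F^2+\|(M-F_j)xF_j\|_F^2.$$
The first term has conditional mean $(1-k_j/N)\langle x,\mathcal L_{P_0}x\rangle$, which cancels in $\mathcal J$. Lemma 1, applied to the second term, gives $E(\langle x,\mathcal Jx\rangle\mid V_0)=\nu\|x_M\|_F^2$. By polarization,
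$$E(\mathcal JT\mid V_0)=\nu\,\mathcal M(T-\bar tI),\qquad\bar t=\operatorname{tr}(TM)/N. \tag{A.13}$$

To bound the fluctuation, let $u,u'$ be unit vectors in one cluster. An infinitesimal rotation $\Omega$ changes $P_j$ by $\Omega P_j-P_j\Omega$. Each term of the resulting differential of $u'^T(\mathcal L_{P_j}T)u$ contains $T$ once, and contains $P_j$ applied to a vector of that cluster. Its gradient on $SO(N)$ is thus at most $C\varepsilon\|\mathcal DP_K\|^{1/2}$, and its conditional variance is at most $C\varepsilon^2q/n^2$. Summing over a basis $u'$ of the cluster, and then using the triangle inequality over $j$, gives
$$\|\mathcal JT-E(\mathcal JT\mid V_0)\|_*\le C\varepsilon\sqrt{bq}. \tag{A.14}$$

Put $\xi=\nu^{-1}\mathcal M^{-1}\mathcal D\Pi$. Lemma 1 gives $\|\xi\|_*\le C\sqrt{b/q}$. By (A.9), $\tilde{\mathcal M}^{-1}-\mathcal M^{-1}$ has norm $O(\varepsilon)$ for $\|\cdot\|_*$. Combining (A.12)–(A.14), we obtain
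$$\|\hat T+\bar tI-T-\xi\|_*\le C(\varepsilon^2+b/q).$$

Adding a multiple of $I$ to $\hat T$ does not change (A.6). Moreover,
$$\tilde AH(\tilde A)\tilde A^{-1}=H+(I-H)TH+O(\varepsilon^2).$$
The terms linear in $T$ therefore cancel in (A.6), leaving
$$w=w_0+\rho,\qquad w_0=-(I-H)\xi\alpha,\qquad E(|\rho|^2\mid V_0)\le C(\varepsilon^2+b/q)^2.$$
By (A.8), (A.11) and (C3),
$$E\,1_{\mathcal E}(\rho^Tz_k)^2\le\frac{Cn\ell^6b^2}{m^3}\le\frac bq\cdot\frac{Cnb\ell^{15}}{q^2}=o(b/q). \tag{A.15}$$

*The leading term.* Define $\mathcal Y(z)=\mathcal D(\alpha z^T+z\alpha^T)/2$. Then
$$\|\mathcal Y(z)\|_F^2=\frac12\sum_g\{|\alpha_g|^2|z_g|^2+(\alpha_g^Tz_g)^2\}. \tag{A.16}$$
In particular, $E\|\mathcal Y(z)\|_F^2\le(b+1)/2$ whenever $Ezz^T\preceq I$. For $z$ orthogonal to the columns of $X$,
$$w_0^Tz=-\nu^{-1}\langle\mathcal M^{-1}\mathcal Y(z),\Pi\rangle.$$

If $k\le m$ or $k>(K+1)m$, then $\Pi$ is uniformly rotated given $(Z_0,z_k)$. Lemma 1, with $z=(I-H)z_k$, gives
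$$E\,1_{\mathcal E}(w_0^Tz_k)^2\le\{1+o(1)\}(b+1)/\nu. \tag{A.17}$$
By (A.8), this proves the case $j=0$ of the bound
$$E\,1_{\mathcal E}|Q_jw_0|^2\le\{1+o(1)\}\frac mn\cdot\frac{b+1}\nu. \tag{A.18}$$

For $j\ge1$, write $Q_j$ as a sum of $m$ matrices $oo^T$, where each $o$ is a column of the random rotation. Each such $o$ is an eigenvector of $\Pi$, with an eigenvalue $\gamma$ satisfying $|\gamma|\le N$. Given $o$,
$$\Pi=\frac{\gamma}{N-1}(Noo^T-M)+\Pi',$$
where $\Pi'$ is traceless and uniformly rotated in dimension $N-1$, and $\|\Pi'\|_F\le\|\Pi\|_F$. Let $x=\mathcal M^{-1}\mathcal Y(o)$. Then $\operatorname{tr}(xM)=\operatorname{tr}\mathcal Y(o)=\alpha^To=0$. Consequently,
$$E(\langle x,\Pi\rangle^2\mid V_0,o)\le\{2+o(1)\}\nu\|\mathcal Y(o)\|_F^2+CN^2(o^Txo)^2.$$

The function $o^Txo=\langle\mathcal M^{-1}\mathcal Y(o),\mathcal D(oo^T)\rangle$ is odd in $o$. Its gradient is at most
$$2|xo|+\|\mathcal M^{-1}\mathcal D(oo^T)\|\le C\max_g|o_g|^2.$$
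By the Poincaré inequality on the sphere and Lemma 1, its second moment is at most $C(b+\ell)^2/N^3$. Also $E\|\mathcal Y(o)\|_F^2\le(b+1)/(2N)$ and $(b+\ell)^2=o(b\nu)$. Summing over the $m$ vectors proves (A.18).

Equations (A.8) and (A.18) now give (A.17) for all remaining $k$, since $j+(n-p-jm)/m\le n/m$. Together with (A.10) and (A.15), this proves (A.7). ∎

### A.4 Proof of Theorem 3

We combine a Hunt–Stein reduction (Kiefer, 1957) with the van Trees argument (Gill and Levit, 1995). Assume without loss of generality that $\Psi_0=I$. Write $W=\Psi^{-1}$ and $v=a^T(X^TWX)^{-1}a$. Suppose that $\bar B$ has maximal relative risk $\lambda<\infty$.

*Reduction to one column.* Consider the model $Y'=XB'+\Psi^{1/2}ZL$. Here $\Psi\in\mathcal N$, and $L$ is an invertible upper triangular $d\times d$ matrix with $L_{11}=1$. A subscript $1$ denotes a first column.

Choose orthonormal $f_1,\dots,f_d\in\mathbb R^r$, and let $\Gamma_\epsilon$ have rows $f_1^T,\epsilon f_2^T,\dots,\epsilon f_d^T$. Then $Y'\Gamma_\epsilon$ follows (2.1), with $\operatorname{tr}\Sigma\to1$ as $\epsilon\to0$. At each parameter, $a^T\bar B(Y'\Gamma_\epsilon)f_1$ therefore estimates $a^TB'_1$ with mean square error at most $\lambda v+o(1)$.

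All laws in this model are equivalent. Fix one of them, $P^0$. By Mazur's lemma, convex combinations of tails of these estimators converge in $L^2(P^0)$ and almost everywhere. By Fatou's lemma, the limit belongs to the set $\mathcal K$ of estimators with mean square error at most $\lambda v$ at every parameter. Thus $\mathcal K$ is nonempty. It is convex, bounded and closed in $L^2(P^0)$, and hence weakly compact.

*Reduction by invariance.* The maps $Y'\mapsto Y'L+XB'$ form a solvable group. This group acts on $\mathcal K$ by sending an estimator $\psi$ to $\psi(Y'L+XB')-a^TB'_1$. Each of these affine maps has a convex, norm-closed graph, so it is weakly continuous on $\mathcal K$. The Markov–Kakutani theorem, applied along the derived series, gives a fixed point.

The fixed point minus the least squares estimator $a^T(X^TX)^{-1}X^TY'_1$ is almost invariant. An almost invariant function under a Lie group agrees almost everywhere with an invariant one (Lehmann and Romano, 2005, Theorem 6.5.1). The difference is therefore a function $\phi$ of the maximal invariant. This consists of $e_0=(I-H)Y'_1$ and the spaces $\operatorname{span}(X,Y'_1,\dots,Y'_k)$, $2\le k\le q$.

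Set $B'=0$ and $L=I$, and put $u=X(X^TWX)^{-1}a$. The oracle exceeds the least squares estimator by $\psi_W=u^TWe_0$, and it is independent of the maximal invariant. Hence
$$\lambda-1\ge E_W(\phi-\psi_W)^2/v\qquad\text{for all }W^{-1}\in\mathcal N. \tag{A.19}$$

*The prior.* Let the blocks $t_g=W_g-I$ be independent, with density proportional to
$$\exp(-C_0b\|t\|_F^2)\,\chi(\|t\|)^2,\qquad\chi(s)=\min\{1,(2-8s)_+\}.$$
Choose the absolute constant $C_0$ so that the Gaussian factor alone gives probability at least $1/2$ to $\{\|t\|\le1/8\}$. The joint density $\pi$ is Lipschitz and supported on $\{\|W-I\|\le1/4\}$. The score $\sigma_g$ of one block satisfies $E\|\sigma_g\|^2\le Cb^2$, because $E(\chi'/\chi)^2\le128$.

*Integration by parts.* Let $H_W=H(W^{1/2})$, $\alpha=W^{1/2}u/\sqrt v$ and $e=(I-H_W)W^{1/2}e_0$. Then $|\alpha|=1$, and $e\sim N(0,I-H_W)$ given $W$. With $\mathcal Y$ as in (A.16), define the vector field
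$$\mathcal V(W)=v^{-1/2}W^{1/2}\mathcal Y(e)W^{1/2}.$$
The derivative of $\psi_W$ in the direction $W^{1/2}xW^{1/2}$ is $\sqrt v\,\alpha^Txe$. Its derivative along $\mathcal V$ is thus $\|\mathcal Y(e)\|_F^2$.

Let $p_W$ be the density of the maximal invariant, and put $\mathcal S=\sqrt v\operatorname{div}_W(\mathcal V\pi p_W)/(\pi p_W)$. Integration by parts in $W$ gives
$$E\{(\phi-\psi_W)v^{-1/2}\mathcal S\}=E\|\mathcal Y(e)\|_F^2\ge\{1-2h(\Psi_0)\}\frac{b+1}2. \tag{A.20}$$
The inequality follows from (A.16) and $\|\mathcal DH_W\|\le2h(\Psi_0)$. The variable $\mathcal S$ is a sum of four terms.

(a) *The divergence of $\mathcal V$.* Divergence is invariant under linear changes of variable, so we may transform the data and compute it at $W=I$. We have $\mathcal V=v^{-1}\mathcal D\{\operatorname{sym}(Wu\,e^TW^{1/2})\}$, where sym denotes the symmetric part. In the direction $x$, the derivatives of $Wu$, $W^{1/2}e$ and $v$ are $(I-H_W)xu$, $(I-H_W)xe$ and $-u^Txu$. For an orthonormal basis $(x_i)$ of $\mathbb B$, it follows that
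$$\sqrt v\operatorname{div}\mathcal V=2e^T\sum_ix_i(I-H_W)x_i\alpha+e^T\mathcal D(\alpha\alpha^T)\alpha.$$
Since $\sum_ix_i^2=(b+1)I/2$, this term has $L^2$ norm at most $b+2$.

(b) *The prior score.* This term is $\alpha^TW^{1/2}\operatorname{diag}(\sigma_g)W^{1/2}e$. Its second moment is at most $C\sum_gE\|\sigma_g\|^2|\alpha_g|^2$. Let $u^0$ and $H^0$ be the values of $u$ and $H_W$ when $t_g$ is set to zero. Then $u_g=(I+H^0_{gg}t_g)^{-1}u^0_g$, and $v$ varies by a bounded factor on $\mathcal N$. So $|\alpha_g|^2$ is within constant factors of a variable independent of $t_g$. The second moment is therefore at most $Cb^2\sum_gE|\alpha_g|^2=Cb^2$.

(c) *The score of $e_0$.* This term is
$$\tfrac12\Big\{\alpha^T\mathcal D(I-H_W)e-\sum_g(\alpha_g^Te_g)|e_g|^2\Big\}.$$
The sum is odd in $e$, and its squared gradient is at most $9\sum_g|\alpha_g|^2|e_g|^4$. By the Gaussian Poincaré inequality, the term has $L^2$ norm at most $Cb$.

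(d) *The score of the nested spaces given $e_0$.* Let $N=n-p-1$. For $1\le j<q$, let $M_j$ project onto the orthogonal complement of $W^{1/2}\operatorname{span}(X,Y'_1,\dots,Y'_j)$. Let $o_j$ be the unit vector along $M_jW^{1/2}Y'_{j+1}$. Given the earlier spaces, the next one is determined by the direction of a centered Gaussian vector in dimension $k=N-j+1$. If that vector has covariance $S$, its direction has density proportional to $(\det S)^{-1/2}(y^TS^{-1}y)^{-k/2}$. Differentiation shows that the total score in the direction $W^{1/2}xW^{1/2}$ is
$$-\tfrac12\Big\langle x,\ \sum_{j=1}^{q-1}\{(N-j+1)o_jo_j^T-M_j\}\Big\rangle.$$
The sum is the matrix (2.2) with $m=1$ and $K=q-1$. Given $(W,e_0)$, it is uniformly rotated. Its constant (2.3) satisfies
$$\nu\le\int_0^{q-1}(1-t/N)^2dt\le d_*.$$
By Lemma 1, the fourth term has conditional mean zero, and its second moment is at most $(\nu/2)E\|\mathcal Y(e)\|_F^2\le d_*(b+1)/4$.

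The first three terms depend only on $(W,e_0)$, so they are orthogonal to the fourth. Therefore $E\mathcal S^2\le(b+1)(d_*+Cb)/4$. The Cauchy–Schwarz inequality in (A.20), together with (A.19), proves the theorem. ∎
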